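\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{tikz}

\newcommand{\Ar}{\mathit{Ar}}
\newcommand{\att}{\mathit{att}}
\newcommand{\NSA}{\mathit{NSA}}
\newcommand{\stb}{\mathrm{stb}}
\newcommand{\cand}{\mathrm{cand}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\SP}{\mbox{SCOOC$^+$}}
\tikzset{argnode/.style={circle,draw,font=\small,minimum size=6mm,inner sep=0pt}}

\begin{document}
\title{Confining Undecided Arguments to Odd Cycles:\\
a Directional Argumentation Semantics\\ that Ignores Unaccepted Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Confining Undecided Arguments to Odd Cycles}
\institute{}
\maketitle

\begin{abstract}
Cramer and van der Torre showed that their SCF2 semantics gives every finite
argumentation framework an extension and satisfies Directionality, Irrelevance
of Necessarily Rejected Arguments (INRA) and Strong Completeness Outside Odd
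Cycles (SCOOC). The last principle allows an argument to stay undecided whenever
it, or one of its attackers, lies on an odd cycle. We prove that the exception
for attackers can be removed. We define a directional semantics under which
every finite framework has an extension, every undecided argument itself lies on
an odd cycle, and deleting an argument that belongs to no extension leaves the
extensions unchanged. Among exceptions that are invariant under isomorphism and
persist when arguments or attacks are added, the remaining one is the smallest
possible. Unlike those of SCF2, our extensions need not be maximal conflict-free
sets. A variant has only such extensions and keeps both stronger principles, but
is directional only at the level of credulous and skeptical acceptance.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In Dung's abstract argumentation~\cite{dung}, a debate is modelled by a directed
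graph of arguments and attacks, called an \emph{argumentation framework} (AF).
A \emph{semantics} selects the sets of arguments, called \emph{extensions}, that
can be held together. An extension \emph{decides} an argument if it contains or
attacks it. Stable semantics asks for every argument to be decided. This can
always be achieved in a finite AF without odd cycles~\cite{richardson}, but not
in an odd cycle. A semantics that is to give a verdict on every AF must
therefore leave some arguments undecided. This paper asks how narrowly these
arguments can be confined without giving up other desirable principles.

The best answer we know of is due to Cramer and van der
Torre~\cite{scf2,scf2journal}. Their SCF2 semantics always has an extension and
satisfies three principles. \emph{Directionality}~\cite{baroni07} says that an
unattacked part of an AF can be evaluated without looking at the rest.
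\emph{Irrelevance of Necessarily Rejected Arguments} (INRA) says that an
argument attacked by all extensions can be deleted without effect. \emph{Strong
Completeness Outside Odd Cycles} (SCOOC) says that an argument is decided unless
it or one of its attackers lies on an odd cycle.

The motivation for SCOOC is that undecidedness should be avoided outside odd
cycles. The principle falls short of this aim because of its clause about
attackers, and SCF2 does leave arguments undecided that lie on no odd cycle.
We write \SP{} for the principle without that clause. The method used for SCF2
cannot deliver \SP. It derives INRA from a richness property of strongly
connected AFs, and an AF with four arguments shows that this property
contradicts \SP.

Our main result (Theorem~\ref{thm:main}) is that, on finite AFs, \SP{} is
nevertheless compatible with the existence of extensions, Directionality and
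INRA. We even obtain a stronger form of INRA, which covers every argument that
belongs to no extension. The semantics that achieves this is called \emph{core
semantics}. It evaluates an AF on a canonical subframework, the smallest one that
is closed in a suitable sense. Most of the work goes into proving that a smallest
closed subframework exists.

We also show that \SP{} is the end of this line of strengthening. No principle
whose exceptions are invariant under isomorphism and persist when arguments or
attacks are added can exempt fewer arguments. Moreover, exempting only the
chordless odd cycles contradicts INRA.

One feature of SCF2 is not retained: core extensions need not be maximal
conflict-free sets. Keeping only the maximal core extensions restores this
feature and preserves both stronger principles. Directionality then holds for
credulous and skeptical acceptance, though not for sets of extensions. We leave
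open whether a single semantics can have all of these properties.

\section{Preliminaries}
\label{sec:prelim}

This section fixes notation, recalls the three principles satisfied by SCF2, and
collects the standard facts about odd cycles that we use.

\begin{definition}
An \emph{AF} is a finite directed graph $F=\langle\Ar,\att\rangle$. We say that
$a$ \emph{attacks} $b$, written $a\to b$, if $(a,b)\in\att$. For $S\subseteq\Ar$,
let $S^+$ be the set of arguments attacked by a member of $S$, and let $S^-$ be
the set of arguments that attack a member of $S$. The set $S$ is
\emph{conflict-free} if $S\cap S^+=\emptyset$, and it \emph{decides} the
arguments in $S\cup S^+$. We write $F|_S$ for the AF induced by $S$, $F_{-a}$
for $F|_{\Ar\setminus\{a\}}$, and $\NSA(F)$ for the AF induced by the arguments
that do not attack themselves.
\end{definition}

Walks and cycles are directed. A walk may repeat arguments and may have
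length~$0$. A cycle does not repeat arguments, and a self-attack is a cycle of
length~$1$. We abbreviate ``strongly connected component'' to SCC. When we speak
of the cycles or SCCs of a set $B\subseteq\Ar$, we mean those of $F|_B$.

\begin{definition}
Let $B\subseteq\Ar$ and let $S\subseteq B$ be conflict-free. Then $S$ is
\emph{admissible in $B$} if $S^-\cap B\subseteq S^+$, \emph{stable in $B$} if it
decides every argument of $B$, and \emph{naive in $B$} if it is a maximal
conflict-free subset of $B$. We write $\stb(B)$ for the family of stable sets
in $B$. A set $U\subseteq B$ is \emph{unattacked in $B$} if no member of
$B\setminus U$ attacks a member of $U$. We omit ``in $B$'' when $B=\Ar$.
\end{definition}

\begin{definition}
A \emph{semantics} $\sigma$ assigns to each AF $F$ a family $\sigma(F)$ of
conflict-free sets, its \emph{extensions}. It is \emph{universal} if $\sigma(F)$
is never empty. An argument is \emph{credulously accepted} if it is in some
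extension, and \emph{skeptically accepted} if it is in all extensions.
\end{definition}

\begin{definition}[\cite{baroni07,scf2}]
A semantics $\sigma$ satisfies
\begin{itemize}
\item \emph{Directionality} if $\sigma(F|_U)=\{E\cap U\mid E\in\sigma(F)\}$ for
every AF $F$ and every unattacked set $U$;
\item \emph{INRA} if $\sigma(F_{-a})=\sigma(F)$ whenever all members of
$\sigma(F)$ attack $a$;
\item \emph{SCOOC} if every extension decides every argument $a$ such that no
member of $\{a\}\cup\{a\}^-$ lies on an odd cycle.
\end{itemize}
\end{definition}

We need only one case of the definition of SCF2~\cite{scf2}. If $F$ is strongly
connected and has no self-attacks, then its SCF2 extensions are the maximal sets
among the conflict-free sets that meet the condition in SCOOC.

Call a set of arguments \emph{odd-free} if it has no odd cycle. We use the
following facts without further reference.
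\begin{itemize}
\item Closed walks in an odd-free set have even length, since they decompose
into cycles. Hence a strongly connected odd-free set is bipartite: it is a
disjoint union of two conflict-free sets.
\item The union of two conflict-free sets is odd-free.
\item If $Z$ is odd-free, then $\stb(Z)\neq\emptyset$. This is Richardson's
theorem~\cite{richardson}.
\item If $Z$ is odd-free, then every set $S$ that is admissible in $Z$ is
contained in a member of $\stb(Z)$. Indeed, one can add to $S$ any stable set in
$Z\setminus(S\cup S^+)$.
\end{itemize}

\section{Two Stronger Principles}
\label{sec:principles}

Our first principle extends INRA from the arguments that are always attacked to
those that are never accepted.

\begin{definition}
A semantics $\sigma$ satisfies \emph{Irrelevance of Unaccepted Arguments} (IUA)
if $\sigma(F_{-a})=\sigma(F)$ whenever $a$ belongs to no member of $\sigma(F)$.
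\end{definition}

IUA implies INRA, because extensions are conflict-free. It cannot be extended to
any further argument, since deleting a member of an extension destroys that
extension. Our second principle is SCOOC without the clause about attackers.

\begin{definition}
A semantics satisfies \SP{} if every extension of every AF decides all arguments
that lie on no odd cycle.
\end{definition}

INRA is proved for SCF2 in~\cite{scf2} by way of \emph{SCC-semi-richness}. This
property says that in a strongly connected AF, each argument that does not attack
itself escapes attack by some extension. The next theorem shows that neither
SCF2 nor this method reaches \SP.

\begin{theorem}
\label{thm:scf2}
SCF2 violates \SP, and so does every SCC-semi-rich semantics. Discarding the
SCF2 extensions that violate the condition in \SP{} yields a semantics that
violates INRA.
\end{theorem}

\begin{proof}
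Let $F$ be the left AF in Figure~\ref{fig:examples}. It is strongly connected,
and $d$ lies only on a cycle of length $4$. A set that decides $d$ contains $c$
or $d$, and hence attacks $a$. So \SP{} excludes SCC-semi-richness.

SCOOC imposes no condition on $F$, so the SCF2 extensions are the naive sets
$\{a\}$, $\{c\}$ and $\{b,d\}$. The first leaves $d$ undecided. The other two
meet the condition in \SP{} and attack $a$, but $\{c\}$ does not meet it in
$F_{-a}$, where it leaves $b$ undecided.\qed
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,thick]
\node[argnode] (a) at (0,0) {$a$};
\node[argnode] (b) at (1,0.9) {$b$};
\node[argnode] (c) at (2,0) {$c$};
\node[argnode] (d) at (1,-0.9) {$d$};
\draw[->] (a) to (b); \draw[->] (b) to (c); \draw[->] (c) to (a);
\draw[->] (c) to (d); \draw[->] (d) to (a);
\node[argnode] (a2) at (5,-0.4) {$a$};
\node[argnode] (b2) at (6,0.5) {$b$};
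\node[argnode] (c2) at (7,-0.4) {$c$};
\draw[->] (a2) to (b2); \draw[->] (b2) to (c2); \draw[<->] (c2) to (a2);
\end{tikzpicture}
\caption{Left: the cycle $a\to b\to c\to a$ together with $c\to d\to a$.
Right: the same cycle together with the chord $a\to c$.}
\label{fig:examples}
\end{figure}

We next ask whether one could demand more than \SP. Call a class $\mathcal X$ of
pairs $(F,a)$, with $a$ an argument of $F$, a \emph{monotone exception} if it is
closed under isomorphism and under adding arguments and attacks to $F$. The
exceptions made by SCOOC and by \SP{} are both monotone.

\begin{theorem}
\label{thm:optimal}
Let $\mathcal X$ be a monotone exception. Suppose that under some universal
semantics, every extension of every AF $F$ decides all $a$ with
$(F,a)\notin\mathcal X$. Then $\mathcal X$ contains every pair $(F,a)$ in which
$a$ lies on an odd cycle.
\end{theorem}

\begin{proof}
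An AF $C$ consisting of a single odd cycle has no stable set, so
$(C,a)\in\mathcal X$ for some $a$. By rotation this holds for every $a$ in $C$.
Now add arguments and attacks.\qed
\end{proof}

The most obvious non-monotone strengthening is ruled out by INRA. The following
proof uses the AF with which Cramer and van der Torre~\cite{scf2} show that
stable semantics violates INRA.

\begin{theorem}
\label{thm:chordless}
No universal semantics satisfying INRA leaves only arguments on chordless odd
cycles undecided.
\end{theorem}

\begin{proof}
Let $\sigma$ be such a semantics and let $F$ be the right AF in
Figure~\ref{fig:examples}. Its only odd cycle has a chord and its only stable
set is $\{a\}$, so $\sigma(F)=\{\{a\}\}$. By INRA, $\sigma(F_{-b})=\{\{a\}\}$.
Exchanging $a$ and $c$ in $F$ does not change $F_{-b}$, and the same reasoning
then gives $\sigma(F_{-b})=\{\{c\}\}$, a contradiction.\qed
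\end{proof}

\section{Core Semantics}
\label{sec:core}

We now define a semantics that satisfies Directionality, IUA and \SP. Like SCF2,
it begins by deleting the self-attacking arguments. So in
Definitions~\ref{def:cand}--\ref{def:closed} and in all lemmas of this section,
we work inside a fixed AF without self-attacks.

We first describe the sets that are eligible as extensions of a subframework.
They must decide all arguments outside its odd cycles. We add a counting
condition, which prevents them from abstaining on a whole component.

\begin{definition}
\label{def:cand}
Let $B\subseteq\Ar$, and let $H(B)$ be the set of arguments of $B$ that lie on no
odd cycle of $B$. For an SCC $C$ of $B$ that is not odd-free, let $g(C)$ be the
length of its shortest odd cycle. A set $D$ is \emph{ample in $B$} if
$H(B)\subseteq D$ and $|D\cap C|\geq g(C)-1$ for every such $C$. A
\emph{candidate of $B$} is a conflict-free set $E\subseteq B$ such that
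$E\cup E^+$ is ample in $B$. We write $\cand(B)$ for the family of candidates
of~$B$.
\end{definition}

Next we specify when arguments outside a subframework may be ignored. It is not
enough that all candidates attack them: of two arguments that attack each other,
we would then be free to ignore either one. We must also take into account sets
of arguments that can answer the attacks of a candidate.

\begin{definition}
\label{def:challenge}
A \emph{challenge} to a conflict-free set $E$ is a non-empty conflict-free set
$Y$ such that $Y\cap E=\emptyset$ and $E\cap Y^-\subseteq Y^+$. It is
\emph{minimal} if no proper subset of it is a challenge to $E$.
\end{definition}

Every challenge contains a minimal one. If $E$ does not decide $a$, then $\{a\}$
is a minimal challenge to $E$.

\begin{definition}
\label{def:closed}
Let $B\subseteq A\subseteq\Ar$. We say that $B$ is \emph{closed in $A$} if for
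every $E\in\cand(B)$, every minimal challenge $Y\subseteq A$ to $E$ is contained
in $B$. The \emph{core} $K(A)$ is the intersection of all sets that are closed
in $A$.
\end{definition}

Note that $A$ is closed in itself, and that $\cand(A)$ and $K(A)$ depend only on
the AF induced by $A$.

\begin{definition}
Let $F$ be any AF and let $N$ be the set of arguments of $\NSA(F)$. \emph{Core
semantics} is defined by $\core(F)=\cand(K(N))$.
\end{definition}

\begin{theorem}
\label{thm:main}
Core semantics is universal and satisfies Directionality, IUA and \SP. In
particular, it satisfies INRA and SCOOC.
\end{theorem}

The proof needs several lemmas, and we begin with an outline. Passing from a set
to a closed subset can only remove candidates, so it preserves the condition in
\SP. An argument that is in no candidate can be dropped without losing
closedness. Hence every argument of a minimal closed set is credulously accepted
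there. For IUA we need more, namely that the order in which arguments are
dropped does not matter. This follows once we know that the intersection of two
closed sets is closed. To prove that, we place a candidate of the intersection
inside an odd-free part of each of the two sets and compare the stable sets of
these parts.

The first four lemmas provide the tools for this comparison.

\begin{lemma}
\label{lem:connected}
Let $Y$ be a minimal challenge to $E$ and let $X=E\cap Y^-$. Then $X\cup Y$ is
strongly connected. In particular, from each member of $Y$ to each member of $Y$
there is a walk of even length in $X\cup Y$.
\end{lemma}

\begin{proof}
Let $C$ be an SCC of $X\cup Y$ that is unattacked in $X\cup Y$. Every member of
$X$ has an attacker in $Y$, so $C\cap Y\neq\emptyset$. If $e\in E$ attacks a
member of $C\cap Y$, then $e\in X$. So $e$ lies in $C$, and so does its attacker
in $Y$. Thus $C\cap Y$ is a challenge to $E$, and minimality gives $Y\subseteq C$.
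Then also $X\subseteq C$. Finally, walks in $X\cup Y$ alternate between the
disjoint conflict-free sets $X$ and $Y$.\qed
\end{proof}

\begin{lemma}
\label{lem:switch}
Let $Z$ be odd-free, let $E\subseteq Z$ be conflict-free, and let $Y\subseteq Z$
be a minimal challenge to $E$. If $E$ decides every argument of $Z\setminus Y$,
then $Y$ is contained in a member of $\stb(Z)$.
\end{lemma}

\begin{proof}
Let $S$ be the set of arguments of $E\cup Y$ from which some walk of even length
in $Z$ leads to a member of $Y$. Then $Y\subseteq S$, and it suffices to show
that $S$ is admissible in $Z$.

A conflict in $S$ would be between some $e\in E\cap S$ and a member of $Y$.
Since $Y$ attacks all its attackers in $E$, some $y\in Y$ would attack $e$.
From $e$ an even walk leads to some $y'\in Y$, and by Lemma~\ref{lem:connected}
an even walk leads from $y'$ to $y$. Together with $y\to e$, this is an odd
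closed walk in $Z$, which is impossible. So $S$ is conflict-free.

Let $h\in Z$ attack $s\in S$. Then $h\notin Y$, so $E$ decides $h$. If $h\in E$,
then $s\in Y$, and $Y$ attacks $h$. Otherwise some $e\in E$ attacks $h$, and the
walk $e\to h\to s$ shows that $e\in S$. In both cases $S$ attacks $h$.\qed
\end{proof}

\begin{lemma}
\label{lem:oddfreeIUA}
Let $Z'$ be odd-free and let $Z\subseteq Z'$ contain every member of $\stb(Z')$
as a subset. Then $\stb(Z)=\stb(Z')$.
\end{lemma}

\begin{proof}
By induction on $|Z'\setminus Z|$, it suffices to treat $Z=Z'\setminus\{w\}$.
Clearly $\stb(Z')\subseteq\stb(Z)$. If some $E\in\stb(Z)$ did not attack $w$,
then Lemma~\ref{lem:switch} with $Y=\{w\}$ would give a member of $\stb(Z')$
containing $w$. So every $E\in\stb(Z)$ attacks $w$ and is stable in $Z'$.\qed
\end{proof}

\begin{lemma}
\label{lem:beat}
Let $Z$ be odd-free and let $I\subseteq Z$ be conflict-free. Then there is an
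$E\in\stb(Z)$ such that no subset of $I$ is a challenge to $E$.
\end{lemma}

\begin{proof}
We use induction on $|Z|$ and distinguish two cases.

\underline{Case (i): $Z$ is bipartite.} Let $Z$ be the disjoint union of the
conflict-free sets $L$ and $R$. Call $S\subseteq L$ \emph{safe} if $S$ is
admissible in $Z$ and no subset of $I\cap R\cap S^+$ is a challenge to $S$. The
empty set is safe. Fix a maximal safe set $S$. We claim:
\begin{quote}
$(*)$\quad There is no non-empty $T\subseteq L\setminus S$ such that $S\cup T$ is
admissible in $Z$ and $I\cap T^-\subseteq S^+$.
\end{quote}
Suppose that $T$ is such a set, and put $S'=S\cup T$. As $S'$ is not safe, there
is a challenge $Y\subseteq I\cap R\cap (S')^+$ to $S'$. Let $Y_0=Y\cap S^+$. If
$s\in S'$ attacks a member of $Y$, then some $y\in Y$ attacks $s$. This $y$ lies
in $S^+$: by the admissibility of $S$ if $s\in S$, and by the assumption on $T$
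if $s\in T$. So $Y_0$ attacks every member of $S'\cap Y^-$. There is at least
one such member, because $\emptyset\neq Y\subseteq (S')^+$. Hence $Y_0$ is
non-empty and is a challenge to $S$. This contradicts the safety of $S$ and
proves $(*)$.

Let $E=S\cup(R\setminus S^+)$. This set is conflict-free because $S$ is
admissible in $Z$, and it decides all of $R$. If $E$ did not attack some
$v\in L\setminus S$, then all attackers of $v$ in $Z$ would lie in $S^+$, and
$T=\{v\}$ would contradict $(*)$. So $E\in\stb(Z)$.

Suppose that $Y\subseteq I$ is a minimal challenge to $E$. By
Lemma~\ref{lem:connected}, either $Y\subseteq R$ or $Y\subseteq L$. If
$Y\subseteq R$, then $Y\subseteq S^+$ because $Y\cap E=\emptyset$. Since $Y$ is
also a challenge to $S$, this contradicts safety. If $Y\subseteq L$, then each
attacker of $Y$ in $Z$ either lies in $S^+$, or lies in $E$ and is attacked by
$Y$. So $S\cup Y$ is admissible in $Z$. Moreover $I\cap Y^-=\emptyset$, as $I$
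is conflict-free. Thus $T=Y$ contradicts $(*)$.

\underline{Case (ii): $Z$ is not bipartite.} Then $Z$ is not strongly connected.
Let $C$ be an SCC of $Z$ that is unattacked in $Z$. Apply the induction
hypothesis to $C$ and $I\cap C$ to obtain $E_1$. Then apply it to
$Z'=Z\setminus(C\cup E_1^+)$ and $I\cap Z'$ to obtain $E_2$. The set
$E=E_1\cup E_2$ is stable in $Z$.

Suppose that $Y\subseteq I$ is a minimal challenge to $E$. Then $Y$ is a
challenge to both $E_1$ and $E_2$. By Lemma~\ref{lem:connected}, the set
$(E\cap Y^-)\cup Y$ is contained in $C$ or disjoint from $C$. The first
possibility contradicts the choice of $E_1$. In the second, $E_1$ attacks no
member of $Y$, so $Y\subseteq Z'$, which contradicts the choice of $E_2$.\qed
\end{proof}

The next two lemmas connect candidates with odd-free sets. Observe that supersets
of ample sets are ample. Consequently, if $Z\subseteq B$ is ample in $B$, then
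\begin{equation}
\label{eq:stbcand}
\stb(Z)\subseteq\cand(B).
\end{equation}

\begin{lemma}
\label{lem:ample}
\begin{enumerate}[(a)]
\item If $M\subseteq B$ and $D$ is ample in $M$, then $D\cup(B\setminus M)$ is
ample in $B$.
\item If $D\subseteq B$ is ample in $B$, then every odd-free subset of $D$ is
contained in an odd-free subset of $D$ that is ample in $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $D'=D\cup(B\setminus M)$. Since $H(B)\cap M\subseteq H(M)$, we have
$H(B)\subseteq D'$. Let $C$ be an SCC of $B$ that is not odd-free. If $C\cap M$
has an odd cycle, this cycle lies in an SCC $C'\subseteq C$ of $M$, and
$|D'\cap C|\geq g(C')-1\geq g(C)-1$. Otherwise $C\cap M\subseteq H(M)$, since
every cycle of $M$ that meets $C$ lies in $C\cap M$. Then $C\subseteq D'$, and
$|C|\geq g(C)$.

(b) We show that every maximal odd-free subset $Z$ of $D$ is ample in $B$.
Adding a member of $H(B)\subseteq D$ to $Z$ creates no odd cycle, so
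$H(B)\subseteq Z$. Suppose that $|Z\cap C|\leq g(C)-2$ for some SCC $C$ of $B$
that is not odd-free. Then there is a $d\in(D\cap C)\setminus Z$. An odd cycle
of $Z\cup\{d\}$ would pass through $d$, so it would lie in $C$ and have length
at most $g(C)-1$. Hence $Z\cup\{d\}$ is odd-free, contrary to maximality.\qed
\end{proof}

\begin{lemma}
\label{lem:canddir}
If $U$ is unattacked in $B$, then $\cand(U)=\{E\cap U\mid E\in\cand(B)\}$. In
particular, taking $U=\emptyset$, every set has a candidate.
\end{lemma}

\begin{proof}
Every SCC of $U$ is an SCC of $B$, and $H(U)=H(B)\cap U$. A set $E\subseteq B$
decides the same arguments of $U$ as $E\cap U$ does. Hence $E\in\cand(B)$
implies $E\cap U\in\cand(U)$.

Conversely, let $E_0\in\cand(U)$, and put
$D=((E_0\cup E_0^+)\cap U)\cup(B\setminus U)$. By Lemma~\ref{lem:ample}, there is
an odd-free set $Z$, ample in $B$, with $E_0\subseteq Z\subseteq D$. The
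attackers of $E_0$ in $Z$ lie in $Z\cap U$, which $E_0$ decides. So $E_0$ is
admissible in $Z$ and is contained in some $E\in\stb(Z)$. As $E_0$ attacks the
rest of $Z\cap U$, we have $E\cap U=E_0$. By \eqref{eq:stbcand},
$E\in\cand(B)$.\qed
\end{proof}

We turn to closed sets.

\begin{lemma}
\label{lem:closed}
Let $B$ be closed in $A$.
\begin{enumerate}[(a)]
\item Every candidate of $B$ attacks all of $A\setminus B$ and is a candidate
of $A$.
\item If $B\subseteq A'\subseteq A$, then $B$ is closed in $A'$.
\item If $B'$ is closed in $B$, then $B'$ is closed in $A$.
\item If $w\in B$ belongs to no candidate of $B$, then $B\setminus\{w\}$ is
closed in $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $E\in\cand(B)$. If $E$ did not attack some $a\in A\setminus B$, then
$\{a\}$ would be a minimal challenge not contained in $B$. So $E$ attacks all of
$A\setminus B$, and $E\in\cand(A)$ by Lemma~\ref{lem:ample}(a).

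(b) This is immediate from the definition.

(c) Let $E\in\cand(B')$ and let $Y\subseteq A$ be a minimal challenge to $E$.
By (a), $E\in\cand(B)$. Hence $Y\subseteq B$, and therefore $Y\subseteq B'$.

(d) By (c), it suffices to show that $B\setminus\{w\}$ is closed in $B$. If it
is not, then some $E\in\cand(B\setminus\{w\})$ has a minimal challenge
$Y\subseteq B$ with $w\in Y$. The set $D=((E\cup E^+)\cap B)\cup Y$ is ample in
$B$ by Lemma~\ref{lem:ample}(a), and $E\cup Y$ is odd-free. By
Lemma~\ref{lem:ample}(b), there is an odd-free set $Z$, ample in $B$, with
$E\cup Y\subseteq Z\subseteq D$. Lemma~\ref{lem:switch} gives a member of
$\stb(Z)$ that contains $w$. By \eqref{eq:stbcand} it is a candidate of $B$, a
contradiction.\qed
\end{proof}

\begin{lemma}
\label{lem:absorb}
Let $B$ be closed in $A$, and let $Z\subseteq B$ be odd-free and ample in $B$.
Let $I\subseteq A$ be a conflict-free set that decides every argument of $Z$ and
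satisfies $I\cap B\subseteq Z$. Then $I\subseteq B$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:beat}, there is an $E\in\stb(Z)$ such that no subset of
$I\cap B$ is a challenge to $E$. By \eqref{eq:stbcand}, $E\in\cand(B)$. Suppose
that $I\setminus E\neq\emptyset$. If $e\in E$ attacks a member of
$I\setminus E$, then $e\in Z\setminus I$. So some member of $I$ attacks $e$, and
that member is not in $E$. Thus $I\setminus E$ is a challenge to $E$. It
contains a minimal challenge, which lies in $I\cap B$ because $B$ is closed.
This contradicts the choice of $E$. Hence $I\subseteq E\subseteq B$.\qed
\end{proof}

We can now prove the central lemma.

\begin{lemma}
\label{lem:intersection}
If $B_1$ and $B_2$ are closed in $A$, then so is $B_1\cap B_2$.
\end{lemma}

\begin{proof}
Put $M=B_1\cap B_2$ and let $E\in\cand(M)$. We show that $E$ is a candidate of
both $B_1$ and $B_2$. Every minimal challenge to $E$ in $A$ then lies in $B_1$
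and in $B_2$, as required.

By Lemma~\ref{lem:ample}(b), there is an odd-free set $Z$, ample in $M$, with
$E\subseteq Z\subseteq(E\cup E^+)\cap M$. Thus $E\in\stb(Z)$. By both parts of
Lemma~\ref{lem:ample}, for $i=1,2$ there is an odd-free set $Z_i$, ample in
$B_i$, with
\[
Z\subseteq Z_i\subseteq Z\cup(B_i\setminus M).
\]

Let $I$ be any member of $\stb(Z_1)$. By \eqref{eq:stbcand}, $I\in\cand(B_1)$.
So by Lemma~\ref{lem:closed}(a), $I$ attacks all of $A\setminus B_1$, and in
particular all of $Z_2\setminus Z$. It also decides all of $Z\subseteq Z_1$.
Hence $I$ decides every argument of $Z_2$. Furthermore,
$I\cap B_2\subseteq Z_1\cap B_2=Z\subseteq Z_2$. Lemma~\ref{lem:absorb}, applied
to $B_2$ and $Z_2$, now yields $I\subseteq B_2$, and therefore $I\subseteq Z$.

So every member of $\stb(Z_1)$ is a subset of $Z$. By
Lemma~\ref{lem:oddfreeIUA} and \eqref{eq:stbcand},
\[
E\in\stb(Z)=\stb(Z_1)\subseteq\cand(B_1).
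\]
Exchanging the two indices gives $E\in\cand(B_2)$.\qed
\end{proof}

Since $A$ is finite, it follows that $K(A)$ is closed in $A$. It is thus the
smallest set that is closed in $A$.

\begin{lemma}
\label{lem:core}
\begin{enumerate}[(a)]
\item Every argument of $K(A)$ belongs to a candidate of $K(A)$.
\item If $K(A)\subseteq A'\subseteq A$, then $K(A')=K(A)$.
\item If $U$ is unattacked in $A$, then $K(U)=K(A)\cap U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise Lemma~\ref{lem:closed}(d) would give a smaller closed set.

(b) By Lemma~\ref{lem:closed}(b), $K(A)$ is closed in $A'$, so
$K(A')\subseteq K(A)$. By the same lemma, $K(A')$ is closed in $K(A)$. By
Lemma~\ref{lem:closed}(c) it is then closed in $A$, so $K(A)\subseteq K(A')$.

(c) Let $E\subseteq A$ be conflict-free. A subset of $U$ is a challenge to $E$
if and only if it is a challenge to $E\cap U$, because its attackers in $A$ lie
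in $U$. So $E$ and $E\cap U$ have the same minimal challenges inside $U$.

We first show that $K(A)\cap U$ is closed in $U$. This set is unattacked in
$K(A)$. By Lemma~\ref{lem:canddir}, each of its candidates has the form $E\cap U$
with $E\in\cand(K(A))$. A minimal challenge $Y\subseteq U$ to $E\cap U$ is a
minimal challenge to $E$, so $Y\subseteq K(A)\cap U$. Hence
$K(U)\subseteq K(A)\cap U$.

We next show that $B=K(U)\cup(A\setminus U)$ is closed in $A$, which gives the
reverse inclusion. Let $E\in\cand(B)$ and let $Y\subseteq A$ be a minimal
challenge to $E$. If $Y\cap U=\emptyset$, then $Y\subseteq B$. Otherwise
$Y\subseteq U$, by Lemma~\ref{lem:connected} and because $U$ is unattacked in
$A$. Then $Y$ is a minimal challenge to $E\cap U$. As $B\cap U=K(U)$ is
unattacked in $B$, Lemma~\ref{lem:canddir} gives $E\cap U\in\cand(K(U))$. So
$Y\subseteq K(U)\subseteq B$.\qed
\end{proof}

\renewcommand*{\proofname}{Proof of Theorem~\ref{thm:main}}
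\begin{proof}
Let $F$ be an AF, let $N$ be the set of arguments of $\NSA(F)$, and put $K=K(N)$.
By Lemma~\ref{lem:canddir}, $\core(F)=\cand(K)$ is non-empty.

For Directionality, let $U$ be unattacked in $F$. Then $U\cap N$ is unattacked in
$N$, and $K\cap U$ is unattacked in $K$. By Lemmas~\ref{lem:core}(c)
and~\ref{lem:canddir},
\[
\core(F|_U)=\cand(K(U\cap N))=\cand(K\cap U)=\{E\cap U\mid E\in\core(F)\}.
\]

For IUA, let $a$ belong to no extension. Then $a\notin K$ by
Lemma~\ref{lem:core}(a), so $K(N\setminus\{a\})=K$ by Lemma~\ref{lem:core}(b).
Hence $\core(F_{-a})=\core(F)$.

For \SP, let $a$ lie on no odd cycle of $F$. Then $a\in H(N)$. Every extension
is a candidate of $N$ by Lemma~\ref{lem:closed}(a), so it decides $a$.\qed
\end{proof}
\renewcommand*{\proofname}{Proof}

The construction gives some further information about the extensions.

\begin{theorem}
\label{thm:more}
Let $F$ be an AF and let $E\in\core(F)$.
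\begin{enumerate}[(a)]
\item Every argument that is not decided by $E$ and does not attack itself lies
on an odd cycle all of whose arguments are credulously accepted.
\item If the shortest odd cycle of an SCC of $\NSA(F)$ has length $g$, then $E$
decides at least $g-1$ arguments of that SCC.
\item Every stable set of $F$ is a core extension. If $F$ has no odd cycle, then
its core extensions are exactly its stable sets.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N$ and $K$ be as in the previous proof. By Lemma~\ref{lem:closed}(a), $E$
attacks all of $N\setminus K$ and is a candidate of $N$. The latter gives (b).
An undecided argument of $N$ lies in $K\setminus H(K)$, so (a) follows from
Lemma~\ref{lem:core}(a).

For (c), let $I$ be stable, so that $I\subseteq N$. By Lemma~\ref{lem:ample}(b),
$I\cap K$ is contained in an odd-free set $Z\subseteq K$ that is ample in $K$.
Lemma~\ref{lem:absorb} gives $I\subseteq K$. As $I$ decides every argument, it is
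a candidate of $K$. The second statement now follows from \SP.\qed
\end{proof}

For instance, a six-cycle has only its two stable sets as core extensions. If
all three members of an unattacked three-cycle attack $b$, and $b$ is the only
attacker of a further argument $a$, then every core extension attacks $b$ and
contains $a$. In the left AF of Figure~\ref{fig:examples}, \SP{} and INRA force
$\{b,d\}$ to be the only extension.

\section{Naive Extensions}
\label{sec:naive}

Every SCF2 extension is naive. In this section we determine how much of
Theorem~\ref{thm:main} survives if we impose this property on core semantics by
keeping only its maximal extensions.

\begin{definition}
The \emph{naive core extensions} of an AF are its inclusion-maximal core
extensions.
\end{definition}

\begin{theorem}
\label{thm:naive}
Naive core semantics is universal, satisfies IUA and \SP, and all its extensions
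are naive. It has the same credulously and the same skeptically accepted
arguments as core semantics. If $U$ is unattacked in $F$, then an argument of $U$
is credulously (skeptically) accepted in $F|_U$ if and only if it is credulously
(skeptically) accepted in $F$.
\end{theorem}

\begin{proof}
Universality and \SP{} are inherited from core semantics. Every core extension
is contained in a maximal one, so the credulously accepted arguments are the
same, namely those of $K=K(N)$, with $N$ as before. Hence IUA is inherited too.

A conflict-free subset of $K$ that contains a candidate of $K$ is itself a
candidate of $K$. So a naive core extension is naive in $K$. It attacks all of
$N\setminus K$, and the arguments outside $N$ attack themselves. Thus it is naive
in $F$.

Under either semantics, $a$ is skeptically accepted if and only if $a\in K$ and
$a$ has no attacker in $K$. Indeed, an attacker in $K$ belongs to some extension,
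and that extension omits $a$. If $a\in K$ has no attacker in $K$, then
$a\in H(K)$, so every extension decides $a$ and therefore contains it. The last
statement of the theorem now follows from Directionality of core semantics.\qed
\end{proof}

\begin{theorem}
\label{thm:tradeoff}
Core semantics has extensions that are not naive, and naive core semantics
violates Directionality.
\end{theorem}

\begin{proof}
Let $F$ have the arguments $s,t,p,q,r,z$ and the attacks
\[
s\to t,\quad t\to s,\quad s\to p,\quad s\to q,\quad p\to q\to r\to p,\quad
r\to z.
\]
We first show that all arguments are in the core. By Directionality and
Theorem~\ref{thm:more}(c), both $s$ and $t$ are credulously accepted. An
extension containing $t$ omits $s$ and contains at most one of $p,q,r$, so it
leaves one of these three undecided. By Theorem~\ref{thm:more}(a), $p$, $q$ and
$r$ are credulously accepted. An extension containing $p$ does not attack $z$, so
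it contains $z$ by \SP.

Let $U=\{s,t,p,q,r\}$, which is unattacked. The set $\{s,z\}$ is a candidate of
the whole AF and is naive, so it is a naive core extension of $F$. Its restriction
$\{s\}$ is a core extension of $F|_U$. It is not naive in $U$, because $\{s,r\}$
is conflict-free.\qed
\end{proof}

Table~\ref{tab:summary} compares the two new semantics with SCF2.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l||c|c|c|c|c|}
\hline
 & Directionality & INRA & SCOOC & \SP & Naive\\
\hline\hline
SCF2 \cite{scf2} & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\times$ & $\checkmark$\\
\hline
core & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\times$\\
\hline
naive core & acceptance only & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$\\
\hline
\end{tabular}
\vspace{2mm}
\caption{All three semantics are universal. For the last two, INRA is proved in
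the stronger form IUA.}
\label{tab:summary}
\end{table}

\section{Related work}
\label{sec:related}

The closest work is that of Cramer and van der Torre~\cite{scf2,scf2journal}, to
whom INRA, SCOOC and the preliminary deletion of self-attacking arguments are
due. It belongs to the principle-based approach initiated by Baroni and
Giacomin~\cite{baroni07} and surveyed by van der Torre and Vesic~\cite{vesic}.
Like CF2~\cite{baroni05} and stage2~\cite{dvorak}, SCF2 is defined by recursion
over SCCs. Core semantics replaces this recursion by the choice of a smallest
closed set. Weak admissibility~\cite{baumann} is another way of limiting the
influence of odd cycles, and its principles are studied by Dauphin
\emph{et al.}~\cite{dauphin}.

The idea of obtaining a deletion property from the uniqueness of a minimal
closed set comes from social choice theory. Dutta~\cite{dutta} proved that every
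tournament has a unique minimal covering set, and Brandt and
Harrenstein~\cite{brandt} developed the general theory of self-stable choice
functions. IUA is the analogue of the strong superset property studied in that
literature. Our proofs do not use these results. What the present setting
requires in addition is a notion of closedness that works for arbitrary directed
graphs, together with Lemmas~\ref{lem:beat} and~\ref{lem:intersection}.

Up to reversing all arcs, stable and admissible sets are the kernels and
semikernels of graph theory. The proof of Lemma~\ref{lem:switch} adapts the
alternating-path argument for constructing semikernels, as used by
Galeana-S\'anchez and Neumann-Lara~\cite{galeana}; see Langlois and
Meunier~\cite{langlois} for a recent account. Minimal challenges are a relative
version of the minimal non-empty admissible sets, or initial sets, studied by Xu
and Cayrol~\cite{xu} and by Thimm~\cite{thimm}. Lemma~\ref{lem:connected}
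parallels the fact that an initial set lies within one SCC.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have shown that on finite AFs, the existence of extensions and Directionality
are compatible with the following two requirements:
\begin{enumerate}
\item An argument that is never accepted has no influence on the extensions.
\item An argument is left undecided only if it lies on an odd cycle itself.
\end{enumerate}
The first cannot cover more arguments, and the second makes the smallest possible
monotone exception.

The main open question is whether a universal semantics with only naive
extensions can satisfy Directionality, INRA and \SP. SCF2 and the two semantics
of this paper each miss one of these requirements. We have not determined the
complexity of computing the core. Finally, our results are purely formal. SCF2
was also motivated by experiments on human judgment, and the left AF of
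Figure~\ref{fig:examples}, on which SCF2 and core semantics disagree, would be a
natural test case for such an experiment.

\end{document}
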